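# Joint Cluster Analysis under Degree and Connectivity Constraints: The Cohesive k-Center Problem and Its Approximability

Claude

*Autonomous unpublished manuscript*

The Connected k-Center problem partitions an attributed network into clusters that have small radius and are internally connected. Its inventors suggested replacing connectedness by requirements on degree or connectivity. In this article, we determine the approximability of the resulting problems for minimum degree and for edge connectivity.

Fix integers $\lambda\ge\mu\ge2$, and let $\beta=\lfloor(\lambda-1)/(\mu-1)\rfloor$. We ask for at most $k$ clusters of degree (or edge connectivity) $\mu$, and compare their radius with the optimum for $\lambda$. For metric attribute data, the best ratio achievable in polynomial time is $\Theta(k^{1/\beta})$ unless P = NP. The algorithm is deterministic. The lower bound holds for fixed $k$, even if any number of clusters may be output. In particular, the ratio for $\mu=\lambda$ is $\Theta(k)$, already with a single numerical attribute.

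For the degree constraint, we also determine how the ratio depends on the attribute space, again assuming P ≠ NP. In $\mathbb R^d$ with fixed $d$, it is constant if $\beta>d$ and $\Theta(k^{1/\beta})$ otherwise. In an arbitrary metric space, a constant ratio is achievable in time $f(k)\,\mathrm{poly}(n)$ if and only if $\beta$ exceeds the Assouad–Nagata dimension.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.8 [**Database Management**]: Database Applications—*Data mining*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Joint cluster analysis, k-Center, minimum degree, edge connectivity, hardness of approximation, covering dimension

## 1. INTRODUCTION

Many datasets record both what their entities are like and how the entities are linked. A useful cluster should respect both kinds of information. Ge et al. [2008] captured this in the Connected k-Center (*CkC*) problem, which minimizes the cluster radius on the attribute data and requires each cluster to induce a connected subgraph of the relationship data.

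Connectedness is a weak requirement. A path satisfies it, and so do two unrelated groups joined by one accidental link. The first direction that Ge et al. proposed for future research was to use other graph properties, and they named path length, degree and connectivity. Later theoretical work has concentrated on connectedness itself. We know of no approximation guarantee for the degree or connectivity versions.

We call a cluster *$\lambda$-cohesive* if it is connected with minimum internal degree at least $\lambda$ or, in a second version, if it is $\lambda$-edge-connected. The Cohesive k-Center (*CohkC*) problem asks for a partition into at most $k$ such clusters of minimum radius. An algorithm may compromise on either type of data, by enlarging the radius or by lowering the cohesion. How much radius does a given loss of cohesion buy?

The answer is a staircase. Keeping more than half of the cohesion costs a factor $\Theta(k)$ in the radius. Keeping half costs $\Theta(\sqrt k)$, keeping a third costs $\Theta(\sqrt[3]k)$, and so on, with no improvement in the exponent between the steps. The reason is topological. A node surrounded by $b$ clusters may have only a $1/b$ fraction of its links in each of them. On the other hand, whenever a $\beta$-dimensional cube is cut into small parts, $\beta+1$ of them meet somewhere. We show that this obstruction applies to every efficient algorithm, even on instances that have an optimal solution avoiding it, and that it is the worst one.

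### 1.1 Motivating Applications

*Community identification.* A research community should not fall apart when a few co-authorships are removed. Edge connectivity expresses this robustness, while the radius keeps the research interests of the members similar.

*Market segmentation.* A customer may adopt a product only after hearing about it from several peers. A segment then needs each member to have several contacts inside it, which is a degree constraint.

### 1.2 Contributions and Outline

Let $\lambda\ge\mu\ge2$ be integers, and let $\beta=\lfloor(\lambda-1)/(\mu-1)\rfloor$. The algorithm outputs $\mu$-cohesive clusters and is compared with the best $\lambda$-cohesive partition. Distances are metric. We obtain the following results.

(1) For both notions of cohesion and every fixed $k$, achieving a ratio below $(\lfloor k^{1/\beta}\rfloor-1)/2$ is NP-hard (Theorem 4.1).

(2) For both notions, a deterministic polynomial algorithm achieves the ratio $O(k^{1/\beta})$ for every fixed $\beta$. It achieves $O(k^{1/\beta}\log^2 2k)$ uniformly in $\beta$, and it extends to weighted relationships (Theorem 4.10).

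(3) For fixed $\lambda$ and $\mu$, the worst-case gap between overlapping $\lambda$-cohesive clusterings and disjoint $\mu$-cohesive ones is also $\Theta(k^{1/\beta})$ (Corollary 4.11).

(4) For the degree constraint, the dimension of the attribute space decides whether a constant ratio is possible. We prove this for polynomial time in $\mathbb R^d$, and for time $f(k)\,\mathrm{poly}(n)$ in every metric space (Theorems 5.2 and 5.3).

Section 2 discusses earlier work. Section 3 defines the problem and gives the main reduction. Section 4 derives the matching bounds for general metrics, and Section 5 treats spaces of low dimension. Section 6 lists the questions that remain.

## 2. RELATED WORK

### 2.1 Theory and Algorithms

Ge et al. [2008] proved that *CkC* is NP-hard for $k=2$ and solved it on trees. They also proposed to compute an overlapping clustering by the method of Hochbaum and Shmoys [1985], and then to make the clusters disjoint one at a time. Drexler et al. [2024] showed that this conversion can lose a factor $\Omega(k)$, rather than the claimed constant. They gave an $O(\log^2k)$-approximation for general metrics and an $O(d^{2+1/p})$-approximation for $\ell_p^d$. Our algorithm returns to the one-at-a-time conversion, with a carefully chosen order and a new rule for distributing nodes.

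Eube and Röglin [2026] proved that *CkC* is hard to approximate within $o(\log^*k)$. Their reduction attaches subinstances to many combinations of gadget outputs, and our test nodes use the same idea. Connected k-Median was studied by Eube et al. [2025] and Chatterjee et al. [2026]. All of these results concern plain connectedness.

### 2.2 Data Mining and Social Network Analysis

Minimum degree has been a standard measure of group cohesion since Seidman [1983], and Hartuv and Shamir [2000] cluster by edge connectivity. Fang et al. [2016] and Zhang et al. [2017] search for subgraphs that combine high minimum degree with similar attributes. They look for individual communities and do not partition the network. Thomassen [1983] and Stiebitz [1996] partition graphs under connectivity or degree constraints, without attribute data.

### 2.3 Graph Decompositions and Dimension Theory

Linial and Saks [1993] established a trade-off of the type $k^{1/\beta}$ between the number of blocks and the diameter of a graph decomposition, with topological lower bounds. Partitions in which each small ball meets few parts are called sparse partitions [Jia et al. 2005; Filtser 2020]. They also define the Assouad–Nagata dimension [Assouad 1982; Lang and Schlichenmaier 2005].

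We use the shifted distances of Miller et al. [2013]. Lemma 4.8 adapts a known analysis of random shifts [Miller et al. 2015; Filtser 2020], which loses a logarithm. Lemma 4.7 avoids this loss. It is similar in spirit to the theorems of Guth [2017] and Papasoglu [2020] that small volume implies small Uryson width, although it does not use them.

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

In this section, we define the problem and reduce hypergraph coloring to it. The reduction works over any finite attribute space, and its gap is a geometric parameter of that space.

### 3.1 Preliminaries and Problem Definition

The input is an undirected graph $G=(V,E)$ with $n$ nodes, each placed at a point of a metric space. Several nodes may share a point. We write $\rho(u,v)$ for the attribute distance. All balls are closed. The *radius* of a set $C\subseteq V$ is $\min_{c\in C}\max_{v\in C}\rho(c,v)$, and the radius of a clustering is the largest radius of a cluster.

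Edges may carry positive rational weights. They have weight 1 unless stated otherwise.

*Definition 3.1 (Cohesive Sets).* Let $\lambda>0$, and let $C\subseteq V$ have at least two nodes. The set $C$ is *$\lambda$-degree-cohesive* if $G[C]$ is connected and each of its nodes has weighted degree at least $\lambda$ in $G[C]$. It is *$\lambda$-edge-cohesive* if every cut of $G[C]$ has weight at least $\lambda$.

The second property implies the first. A statement about *cohesive* sets holds for either notion, used consistently.

The union of two intersecting $\lambda$-cohesive sets is $\lambda$-cohesive. Hence the maximal $\lambda$-cohesive subsets of any set are disjoint. They can be found in polynomial time, by repeatedly deleting nodes of small degree or by repeatedly splitting along small cuts.

*Definition 3.2 (CohkC Problem).* Given $G$, $\rho$, $k$ and $\lambda$, let $opt_\lambda$ be the minimum radius of a partition of $V$ into at most $k$ $\lambda$-cohesive sets. An algorithm for $(\lambda,\mu)$-*CohkC* has *ratio* $\alpha$ if, whenever such a partition exists, it returns a partition into at most $k$ $\mu$-cohesive sets of radius at most $\alpha\cdot opt_\lambda$.

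For integers $\lambda\ge\mu\ge2$, the number $\beta=\lfloor(\lambda-1)/(\mu-1)\rfloor$ is characterized by

$$\beta(\mu-1)<\lambda\le(\beta+1)(\mu-1).\tag{1}$$

Thus $\lambda$ links spread over $\beta$ clusters always include $\mu$ links into one cluster. If they are spread over $\beta+1$ clusters, this can fail.

### 3.2 Complexity Analysis

*Definition 3.3 (Width).* Let $X$ be a finite metric space and $s>0$. Then $\mathrm{wid}_\beta(X,s)$ is the least $D$ for which $X$ has a partition into parts of diameter at most $D$ such that every ball of radius $s$ in $X$ meets at most $\beta$ parts.

We reduce from the following problem. A *rainbow* $q$-coloring of a hypergraph is a coloring of its vertices with $q$ colors in which every hyperedge contains all the colors.

THEOREM 3.4 [Guruswami and Lee 2018]. *For all constants $q,c\ge2$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph.*

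*Yes: It has a rainbow $q$-coloring.*

*No: Every coloring with $c$ colors has a monochromatic hyperedge.*

The idea is to put a copy of the hypergraph at each point of $X$. In the Yes case, every hyperedge has members in all nearby clusters, so a node attached to it can join any of them. In the No case, every point has a hyperedge that lies inside a single cluster. These clusters define a partition of $X$, and test nodes prevent $\beta+1$ of its parts from meeting.

THEOREM 3.5. *Fix integers $\lambda\ge\mu\ge2$, a finite metric space $X$ and $s>0$. For suitable constants $q$ and $c$, there is a polynomial reduction from the problem of Theorem 3.4 to simple unweighted graphs with attributes in $X$, with the following properties.*

*(1) In the Yes case, there is a partition into $|X|$ $\lambda$-edge-cohesive clusters of radius at most $s$.*

*(2) In the No case, every partition into clusters of minimum internal degree at least $\mu$ has a cluster of diameter at least $\mathrm{wid}_\beta(X,s)$.*

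*Hence, for $k\ge|X|$, achieving a ratio below $\mathrm{wid}_\beta(X,s)/(2s)$ for $(\lambda,\mu)$-CohkC is NP-hard, even if any number of clusters may be output.*

PROOF. Let $B(x)$ be the ball of radius $s$ around $x$ in $X$. Set $q=\lambda\max_x|B(x)|$ and $c=2q\beta+1$. Given a $2q$-uniform hypergraph, we build $G$ in three steps.

(1) For each $x\in X$, place at $x$ a clique $K_x$ on $\lambda+1$ nodes.

(2) For each $y\in X$, place at $y$ a copy $\Omega_y$ of the vertex set of the hypergraph. Join every node of $\Omega_y$ to all nodes of $K_x$, for every $x\in B(y)$. The copies of hyperedges in $\Omega_y$ are the *blocks* of $y$. A block of $y$ is *available* at every $x\in B(y)$.

(3) For each $x\in X$ and each sequence $(e_1,\dots,e_\lambda)$ of blocks available at $x$, repetitions allowed, place at $x$ one new *test* node and $\lambda$ new *port* nodes. Join the $j$th port to the test node and to all nodes of $e_j$.

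The construction is polynomial because $\lambda$ is constant.

*The Yes case.* For each $y$, map the $q$ colors to $B(y)$ so that each point receives at least $\lambda$ colors. Through the rainbow coloring, this sends every node of $\Omega_y$ to a point of $B(y)$. Let $C_x$ consist of $K_x$, the nodes sent to $x$, and the ports and test nodes placed at $x$. These sets partition $V$ and have radius at most $s$.

The clique $K_x$ is $\lambda$-edge-cohesive, and this property survives the addition of a node with at least $\lambda$ neighbors in the current set. We first add the nodes sent to $x$. Every block available at $x$ contains at least $\lambda$ of them, so we can add the ports next. Finally, we add the test nodes. Thus $C_x$ is $\lambda$-edge-cohesive.

*The No case.* Consider a partition in which every node has at least $\mu$ neighbors in its own cluster. For a block $e$, let $L(e)$ be the set of clusters that meet $e$. We make three observations.

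(a) *A port attached to $e$ belongs to a cluster in $L(e)$.* It has only one neighbor outside $e$, and $\mu\ge2$.

(b) *There are no $\beta+1$ blocks available at one point whose sets $L(e)$ are pairwise disjoint.* Otherwise, by Eq. (1), we can form a sequence of length $\lambda$ from these blocks that uses each at most $\mu-1$ times. By (a), the ports of this sequence that are attached to different blocks lie in different clusters. The test node of the sequence then has at most $\mu-1$ neighbors in any cluster, a contradiction.

(c) *Each $y\in X$ has a block contained in a single cluster.* Take a maximal family of blocks of $y$ with pairwise disjoint sets $L(e)$, and let $S$ be the union of these sets. By (b), $|S|\le2q\beta$. By maximality, every block of $y$ meets a cluster in $S$. Color each node of $\Omega_y$ by its cluster if that cluster is in $S$, and by one extra color otherwise. This uses at most $c$ colors, so some block is monochromatic. Its color is not the extra one, which proves (c).

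For each $y$, choose a cluster $g(y)$ that contains a block of $y$. By (b), $g$ takes at most $\beta$ values on each ball $B(x)$. By Definition 3.3, there are points $y,y'$ with $g(y)=g(y')$ at distance at least $\mathrm{wid}_\beta(X,s)$. This cluster has nodes at both points, which proves (2).

The last assertion follows because the radius of a cluster is at least half its diameter. □

*Remark.* The clusters $C_x$ are even $\lambda$-vertex-connected, by the same argument. Our lower bounds therefore also hold for vertex connectivity.

## 4. APPROXIMATION ALGORITHMS

We first apply Theorem 3.5 to a grid. We then match the resulting bound by computing an overlapping clustering and making it disjoint.

### 4.1 Inapproximability Result for CohkC

THEOREM 4.1. *Fix integers $\lambda\ge\mu\ge2$. For every fixed $k$, achieving a ratio below $(\lfloor k^{1/\beta}\rfloor-1)/2$ for $(\lambda,\mu)$-CohkC is NP-hard. If $k$ is part of the input, achieving the ratio $n^{1/\beta-\epsilon}$ is NP-hard for every $\epsilon>0$. Both statements hold for attributes in $\ell_\infty^\beta$, even if any number of clusters may be output.*

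PROOF. We use Lebesgue's covering theorem [Hurewicz and Wallman 1941]: if a $\beta$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point lies in at least $\beta+1$ of the sets.

Let $X=\{1,\dots,m\}^\beta$ with the $\ell_\infty$ distance. Consider a partition of $X$ in which every unit ball meets at most $\beta$ parts. Replace each point by the closed cube of side 1 centered at it. The parts become closed sets covering $[\frac12,m+\frac12]^\beta$. Cubes that share a point have their centers in one unit ball of $X$, so no point lies in $\beta+1$ of the sets. Hence some set meets two opposite facets, and

$$\mathrm{wid}_\beta(X,1)\ge m-1.\tag{2}$$

The first statement follows from Theorem 3.5 with $m=\lfloor k^{1/\beta}\rfloor$.

For the second statement, note that $q$ and $c$ do not depend on $m$ once $m\ge3$, since the largest unit ball has $3^\beta$ points. A hypergraph of size $N$ gives a graph with $m^\beta\le n\le m^\beta N^{O(1)}$ nodes. Take $k=m^\beta$, and let $m$ be a sufficiently large constant power of $N$. Then the reduction is still polynomial, and $(m-1)/2>n^{1/\beta-\epsilon}$. □

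### 4.2 Approximation Results for Metric CohkC

In the algorithms, edges may be weighted and $\beta$ may be any positive integer. We produce clusters of cohesion

$$\tau=\lambda/\beta.$$

In an unweighted graph with $\beta$ as in Eq. (1), we have $\tau>\mu-1$, so these clusters are $\mu$-cohesive.

#### 4.2.1 *Approximating CohkC′*

As Ge et al. [2008] did for *CkC*, we begin by dropping disjointness.

*Definition 4.2 (CohkC′ Problem).* Find a cover of $V$ by at most $k$ $\lambda$-cohesive sets of minimum radius. We denote this radius by $opt'_\lambda$.

Clearly $opt'_\lambda\le opt_\lambda$. The next lemma is the usual greedy argument [Hochbaum and Shmoys 1985; Drexler et al. 2024].

LEMMA 4.3. *If CohkC′ is feasible, one can compute in polynomial time a number $r\le opt'_\lambda$, a set $Z\subseteq V$ with $|Z|\le k$, and $\lambda$-cohesive sets $V_z$, $z\in Z$, that cover $V$. Each $V_z$ contains $z$ and lies within distance $2r$ of $z$.*

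PROOF. Try the pairwise distances $r$, including 0, in increasing order. While some node $z$ is uncovered, add it to $Z$, and let $V_z$ be the maximal $\lambda$-cohesive set that contains $z$ and lies within distance $2r$ of it. Reject $r$ if there is no such set or if $|Z|$ exceeds $k$.

For $r=opt'_\lambda$, the set $V_z$ contains every optimal set that contains $z$. Each optimal set therefore contributes at most one node to $Z$, and $r$ is accepted. □

The *overlap graph* $H$ has vertex set $Z$, with distinct $z,z'$ adjacent if $V_z\cap V_{z'}\neq\emptyset$. Adjacent vertices satisfy $\rho(z,z')\le4r$. We write $h(z,z')$ for the hop distance in $H$, which may be infinite.

#### 4.2.2 *Absorbing a Cohesive Set*

We will process the sets $V_z$ one at a time. The following lemma shows that a set can be absorbed by the clusters it meets, provided there are at most $\beta$ of them. No assigned node is moved, and the cohesion stays at $\tau$ however often the lemma is applied.

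LEMMA 4.4. *Let $U$ be $\lambda$-cohesive. Let $C_1,\dots,C_b$ be disjoint $\tau$-cohesive sets, each meeting $U$, with $1\le b\le\beta$. Then the nodes of $U\setminus\bigcup_iC_i$ can be distributed among the $C_i$ in polynomial time so that all $C_i$ remain $\tau$-cohesive.*

*For degree cohesion, the $C_i$ may instead be arbitrary disjoint sets of minimum internal degree at least $\tau$ that meet $U$. This property is then preserved, and no $G[C_i]$ gains a connected component.*

PROOF. Let $R$ denote the set of currently unassigned nodes of $U$.

*Degree cohesion.* While some node of $R$ has edges of total weight at least $\tau$ into some $C_i$, move it to that $C_i$. Afterwards, consider a component $K$ of $G[R]$. Since $G[U]$ is connected and $K\ne U$, the component has an edge to some $C_i$. A node of $K$ sends weight less than $\tau$ to each of the other $b-1$ sets. It therefore sends weight at least $\lambda-(b-1)\tau\ge\tau$ into $K\cup C_i$. We add each component $K$ to such a set $C_i$. Every added node is connected, inside its set, to an original node of that set. This proves both assertions for degree cohesion.

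*Edge cohesion.* If $b=1$, we take $C_1\cup U$. Let $b\ge2$. We use two standard facts.

First, suppose that we contract disjoint sets, each $\tau$-cohesive or a single node, and add up the weights of parallel edges. Then a $\tau$-cohesive set of the contracted graph expands to a $\tau$-cohesive set of $G$. Indeed, a cut of the expanded set either splits a contracted set or corresponds to a cut in the contracted graph.

Second, a graph on $N\ge2$ nodes with no $\tau$-cohesive set has total weight less than $\tau(N-1)$ (cf. Mader [1971]). To see this, split it along a cut of weight less than $\tau$ and use induction.

For $i=1,\dots,b$ in turn, replace $C_i$ by the maximal $\tau$-cohesive subset of $C_i\cup R$ that contains it. We claim that $R$ is empty at the end.

Suppose it is not. Partition $R$ into $t\ge1$ *pieces*, namely its maximal $\tau$-cohesive subsets and the remaining single nodes. Let $e$ be the total weight between different pieces, and let $e_i$ be the weight between $R$ and $C_i$.

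Fix $i$, and contract the pieces and $C_i$ in $G[R\cup C_i]$. The resulting graph on $t+1$ nodes has no $\tau$-cohesive set. One that contained $C_i$ would contradict the maximality of $C_i$ at its turn, since $R$ has only shrunk since then. One that avoided $C_i$ would contradict the maximality of the pieces. Hence $e+e_i<\tau t$.

Each piece is a nonempty proper subset of $U$, so weight at least $\lambda$ leaves it in $G[U]$. Summing over the pieces and using $b\ge2$, we get

$$\lambda t\;\le\;2e+\sum_{i=1}^be_i\;\le\;\sum_{i=1}^b(e+e_i)\;<\;b\tau t\;\le\;\lambda t,$$

a contradiction. □

#### 4.2.3 *Nested Lists*

To limit the number of clusters that meet $V_z$, we give each $z$ a short list of permitted labels. The construction is a discrete form of the barycentric subdivision used in dimension theory.

LEMMA 4.5. *Suppose that functions $\gamma_a:Z\to[0,\infty]$, indexed by finitely many labels $a$, satisfy the following conditions for all $z\in Z$:*

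*(i) $\gamma_a(z)=0$ for some $a$;*

*(ii) $\gamma_a(z)\le\gamma_a(z')+1$ for every $a$ and every neighbor $z'$ of $z$;*

*(iii) $\gamma_a(z)\le\beta$ for at most $\beta$ labels $a$.*

*Let $N_j(z)=\{a:\gamma_a(z)\le j\}$. Let the level $\mathrm{lev}(z)$ be the least integer $j\ge1$ with $|N_j(z)|\le j$, and let $N(z)=N_{\mathrm{lev}(z)}(z)$. Then $|N(z)|=\mathrm{lev}(z)\le\beta$ and $N(z)=N_{\mathrm{lev}(z)-1}(z)$. Moreover, $N(z')\subseteq N(z)$ for every neighbor $z'$ of $z$ with $\mathrm{lev}(z')\le\mathrm{lev}(z)$.*

PROOF. By (iii), $j=\mathrm{lev}(z)$ is at most $\beta$. We have $|N_{j-1}(z)|\ge j$, by (i) if $j=1$ and by minimality otherwise. Since $N_{j-1}(z)\subseteq N_j(z)$, these two sets are equal and have size $j$. If a neighbor $z'$ has level $j'\le j$, then (ii) gives $N(z')=N_{j'-1}(z')\subseteq N_{j'}(z)\subseteq N(z)$. □

#### 4.2.4 *Choosing Shifted Centers*

For edge cohesion, each label must stand for a single cluster. We ensure this by growing the clusters from centers along shortest paths of $H$. Let $w=2\beta+2$.

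*Definition 4.6 (Shift System).* Let $A\subseteq Z$ be a set of centers with integer shifts $0\le\delta_a\le\Delta$, and put $\varphi_a(z)=\delta_a-h(a,z)$. This is a *shift system of height $\Delta$* if, for every $z\in Z$, the maximum of $\varphi_a(z)$ over $a\in A$ is nonnegative, and at most $\beta$ centers come within $w$ of this maximum.

The next lemma yields the tight ratio. We insert centers from large scales to small ones, and penalize vertices at which several centers are nearly tied. At each scale we cover only the places where the penalty is concentrated. Few such places are close to one another, so the new ties are cheap.

LEMMA 4.7. *A shift system of height $2^{O(\beta)}k^{1/\beta}$ can be computed in time polynomial in $k$ and $2^\beta$.*

PROOF. All balls in this proof are balls of $H$. We maintain a collection of functions on $Z$. Initially it contains only the zero function, and inserting a center $a$ adds $\varphi_a$. Let $\psi(z)$ be the current maximum at $z$, and let $m(z)$ be the number of functions whose value at $z$ is at least $\psi(z)-w$. Put

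$$\nu=2\cdot20^\beta,\qquad M=2(2w+1)\nu^2.$$

Let $q_0$ be the least power of 20 with $q_0^\beta>k$. We run stages $q=q_0,q_0/20,\dots,20$. In stage $q$, let $T=Mq$. A vertex $z$ is *active* in this stage if $\psi(z)<4T$ at its start. The *penalty* of $z$ is $q^{m(z)-1}$ if $z$ is active, and 0 otherwise. The penalty of a set is the sum over its vertices. At the start of each stage, the following invariants hold.

(a) Every vertex $z$ has $m(z)\le\beta$.

(b) For every active $z$, the ball $B(z,10T)$ has penalty less than $q^\beta$.

They hold initially, because every penalty is 1.

*Choosing the centers.* Call an active vertex $z$ *heavy* if $B(z,T/2)$ has penalty at least $q^\beta/\nu$ at the start of the stage. Let $S$ be a maximal set of heavy vertices with pairwise distances greater than $T$. The balls of radius $T/2$ around them are disjoint, so (b) implies the following.

(c) Fewer than $\nu$ members of $S$ lie within distance $9T$ of any active vertex.

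*Choosing the shifts.* We insert the members $a$ of $S$ one at a time, with $\delta_a\in\{2T+1,\dots,3T\}$. An insertion changes $\psi(z)$ or $m(z)$ only if $\varphi_a(z)\ge\psi(z)-w$. Since $\psi\ge0$ and $w<T$, such a vertex $z$ is active and lies in $B(a,4T)$.

The number $m(z)$ increases only if $|\varphi_a(z)-\psi(z)|\le w$, and then by one. For a given $z$, this happens for at most $2w+1$ values of $\delta_a$. Define the *cost* of an insertion as the sum of all increases in penalty, ignoring decreases. We choose the shift of least cost. If $W$ is the current penalty of $B(a,4T)$, then by averaging this cost is at most

$$(2w+1)\,qW/T=W/(2\nu^2).$$

By induction, every insertion of the stage costs at most $q^\beta/\nu^2$. Indeed, the earlier insertions of the stage that affect $B(a,4T)$ have their centers within $8T$ of $a$. By (b) and (c), we get $W\le q^\beta+\nu\cdot q^\beta/\nu^2\le2q^\beta$.

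*Restoring the invariants.* Raising some $m(z)$ from $\beta$ to $\beta+1$ would cost at least $q^\beta-q^{\beta-1}>q^\beta/\nu^2$. Hence (a) is preserved.

For (b), let $q'=q/20$ and $T'=T/20$. Every heavy vertex is within distance $T$ of $S$, so it now has $\psi>T>4T'$. Thus a vertex $z$ that is active for $q'$ was active but not heavy in stage $q$. By (c), fewer than $\nu$ insertions affected $B(z,10T')=B(z,T/2)$. The penalty of this ball is therefore less than

$$q^\beta/\nu+\nu\cdot q^\beta/\nu^2=(q')^\beta.$$

Passing to the penalties for $q'$ can only decrease it. This proves (b).

After the last stage, (b) holds for $q=1$. An active vertex would have penalty 1, so there is none. Hence $\psi>0$ everywhere, and the maximum is always attained by a center. By (a), the centers form a shift system. Its height is at most $3Mq_0\le60Mk^{1/\beta}$, and the bound on the running time is immediate. □

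For large $\beta$, random shifts give a better bound.

LEMMA 4.8. *A shift system of height $O(\beta k^{1/\beta}\log2k)$ can be computed deterministically in time polynomial in $k$ and $\beta$.*

PROOF. Let $A=Z$, $q=\lceil2(4k)^{1/\beta}\rceil$ and $L=\lceil q\ln4k\rceil$. Set $\delta_a=wg_a$, where the $g_a$ are independent and $\Pr[g_a\ge j]=(1-1/q)^j$ for integers $j\ge0$. Then $\varphi_z(z)\ge0$ for all $z$. Each *overflow* $g_a>L$ has probability at most $1/(4k)$.

Call $z$ *bad* if more than $\beta$ centers come within $w$ of the maximum at $z$. We may assume that the component of $z$ has more than $\beta$ vertices. Rank them by $\varphi_a(z)$, breaking ties by index. Condition on the set of the first $\beta$ vertices and on the shifts of all the others, and let $\theta$ be the value of rank $\beta+1$.

The first $\beta$ variables remain independent. Each is conditioned on $g_a\ge t_a$, where $t_a\ge0$ is the least value with which $a$ outranks the vertex of rank $\beta+1$. Since $\varphi_a(z)\ge\theta+w(g_a-t_a)$, the vertex $z$ is bad only if $g_a-t_a\le1$ for all $\beta$ of them. By memorylessness, this has probability at most $(2/q)^\beta\le1/(4k)$.

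Let $Y$ be the number of overflows if there is one, and the number of bad vertices otherwise. Then $\mathbb E[Y]\le1/2$. The expectation of $Y$, given the values of some of the $g_a$, can be computed in polynomial time. For each $z$, enumerate the first vertex in the ranking and its shift, and count the other vertices within $w$ of it by dynamic programming. The method of conditional expectations now finds values $g_a\le L$ with $Y=0$. The height is at most $wL$. □

#### 4.2.5 *Back to CohkC*

Algorithm 1 combines these tools.

**Algorithm 1:** Converting a solution of *CohkC′* into a solution of *CohkC*

1. Scan the centers of a shift system by nonincreasing shift. Discard $a$ if some center $b$ kept earlier has $\varphi_b(a)\ge\delta_a-2$. Let $A$ be the set of kept centers.
2. Put $\varphi(z)=\max_{a\in A}\varphi_a(z)$ and $\gamma_a(z)=(\varphi(z)-\varphi_a(z))/2$ for $a\in A$. Compute the levels of Lemma 4.5.
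3. Sort $Z$ by increasing level, and within a level by decreasing $\varphi$.
4. For each $z$ in this order:
   - if $z\in A$, open the cluster $C_z=V_z$;
   - otherwise, use Lemma 4.4 to distribute the unassigned nodes of $V_z$ among the clusters that meet $V_z$.
5. Output the clusters $C_a$, $a\in A$.

LEMMA 4.9. *Given a shift system of height $\Delta$, Algorithm 1 returns a partition into at most $k$ $\tau$-cohesive clusters of radius at most $(4\Delta+4w+2)r$.*

PROOF. *The lists exist.* If $a$ is discarded because of $b$, the triangle inequality gives $\varphi_b\ge\varphi_a-2$ everywhere. So $\varphi$ is at most 2 below the original maximum. A center with $\gamma_a(z)\le\beta$ is therefore within $2\beta+2=w$ of the original maximum at $z$. This proves condition (iii) of Lemma 4.5. As that maximum is nonnegative, it also gives

$$h(a,z)\le\Delta+w\quad\text{for all }a\in N(z).\tag{3}$$

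Condition (i) is clear. Condition (ii) holds because $\varphi$ and $\varphi_a$ each change by at most 1 along an edge.

*A center precedes all of its neighbors.* Let $a,b\in A$ be distinct. We claim that $\varphi_b(a)<\delta_a-2$. If $b$ was scanned first, this is the rule in Step 1. Otherwise $\delta_b\le\delta_a$, and

$$\varphi_b(a)\le\varphi_a(b)<\delta_b-2\le\delta_a-2.$$

Hence $\varphi(a)=\delta_a$, $\mathrm{lev}(a)=1$ and $N(a)=\{a\}$. A neighbor $z'$ of level 1 has $N_0(z')=N(z')=\{a\}$, so $\varphi(z')=\delta_a-1<\varphi(a)$. Thus every neighbor comes after $a$, and all nodes of $V_a$ are unassigned when $a$ is processed.

*Every other vertex has an earlier neighbor.* Let $z\notin A$, and let $a\in A$ attain $\varphi(z)$. Let $z'$ follow $z$ on a shortest path to $a$. Then $\varphi(z')=\varphi(z)+1$, so $\gamma_b(z')\ge\gamma_b(z)$ for every $b\in A$. It follows that $\mathrm{lev}(z')\le\mathrm{lev}(z)$, and $z'$ precedes $z$.

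*The clusters are valid.* We show by induction that a node assigned while $z$ is processed joins a cluster $C_a$ with $a\in N(z)$. This is clear for $z\in A$. Let $z\notin A$. Since $z$ has an earlier neighbor, $V_z$ meets at least one cluster. Every assigned node of $V_z$ was assigned while an earlier neighbor $z'$ was processed, so its label lies in $N(z')\subseteq N(z)$. Thus $V_z$ meets between 1 and $\beta$ clusters, all with labels in $N(z)$. Lemma 4.4 applies and completes the induction.

At the end, the clusters partition $V$ and are $\tau$-cohesive. The cluster $C_a$ contains the node $a$. By Eq. (3), each of its nodes is within $2r+4r(\Delta+w)$ of $a$. □

THEOREM 4.10. *There is a deterministic polynomial algorithm with the following guarantee. Given a feasible metric instance of CohkC′, possibly with weighted edges, and an integer $\beta\ge1$, it returns a partition into at most $k$ $(\lambda/\beta)$-cohesive clusters of radius at most*

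$$\min\{2^{O(\beta)},\,O(\log^22k)\}\cdot k^{1/\beta}\cdot opt'_\lambda.$$

*Consequently, for fixed integers $\lambda\ge\mu\ge2$, the best polynomial-time ratio for $(\lambda,\mu)$-CohkC on unweighted graphs is $\Theta(k^{1/\beta})$ with $\beta=\lfloor(\lambda-1)/(\mu-1)\rfloor$, unless P = NP.*

PROOF. If $\beta>\lceil\log_22k\rceil$, replace $\beta$ by this number. This only increases the cohesion, and $k^{1/\beta}$ stays at most 2. Now apply Lemma 4.3, take the better of the shift systems of Lemmas 4.7 and 4.8, and apply Lemma 4.9. The last statement follows from $opt'_\lambda\le opt_\lambda$, Eq. (1) and Theorem 4.1. □

#### 4.2.6 *The Gap between CohkC and CohkC′*

COROLLARY 4.11. *For fixed integers $\lambda\ge\mu\ge2$, the worst-case value of $opt_\mu/opt'_\lambda$ over unweighted metric instances with parameter $k$ is $\Theta(k^{1/\beta})$.*

PROOF. The upper bound is Theorem 4.10. For the lower bound, apply the construction of Theorem 3.5 to the grid of Theorem 4.1 and to the complete $2q$-uniform hypergraph on $2qc$ vertices. This is a No instance, so $opt_\mu\ge(m-1)/2$.

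For each $x$, take the union of $K_x$, all $\Omega_y$ with $y\in B(x)$, and the ports and test nodes at $x$. These sets are $\lambda$-edge-cohesive, have radius at most 1, and cover $V$. Hence $opt'_\lambda\le1$. □

*Remarks*

(1) Suppose that an algorithm must retain a fixed fraction $\theta\in(0,1]$ of the cohesion, for all $\lambda$. Its best ratio is $\Theta(k^{1/\beta})$ with $\beta=\lfloor1/\theta\rfloor$, unless P = NP. For the lower bound, use $\lambda=\beta+1$ and $\mu=2$, and note that $\theta\lambda>1$.

(2) If the parameters may grow with $k$, the same two theorems show that a polylogarithmic ratio is achievable precisely when $\beta=\Omega(\log k/\log\log k)$, unless P = NP.

## 5. DEGREE CONSTRAINTS IN SPACES OF LOW DIMENSION

The hard instances of Theorem 4.1 use $\beta$ attributes. In this section, we show that for degree cohesion they cannot use fewer. The reason is that the width of Definition 3.3 also gives an upper bound.

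### 5.1 An Algorithm Based on Width

Let $r$, $Z$ and $V_z$ be as in Lemma 4.3. If $r=0$, merging intersecting sets gives a solution of radius 0. We therefore assume $r>0$.

LEMMA 5.1. *Suppose we are given a partition of $Z$ into parts of diameter at most $D$, such that every ball of radius $4\beta r$ in $(Z,\rho)$ meets at most $\beta$ parts. Then a partition of $V$ into at most $k$ $\tau$-degree-cohesive clusters of diameter at most $D+8\beta r$ can be computed in polynomial time.*

PROOF. Use the parts $P$ as labels, with $\gamma_P(z)=\rho(z,P)/(4r)$. The three conditions of Lemma 4.5 hold. We maintain disjoint sets $C_P$, initially empty, in which every node has internal degree at least $\tau$. These sets need not be connected.

Process $Z$ by increasing level. If $V_z$ has no assigned node, add all of it to $C_P$ for some $P\in N(z)$. Otherwise, as in Lemma 4.9, the sets that meet $V_z$ have their labels in $N(z)$, and we apply the second part of Lemma 4.4. Each step creates at most one new connected component. We output the components of the graphs $G[C_P]$, of which there are at most $k$.

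A node of $C_P$ lies in some $V_z$ with $P\in N(z)$, and then $\gamma_P(z)\le\beta-1$. It is thus within $2r+4(\beta-1)r\le4\beta r$ of $P$, which gives the bound on the diameter. □

### 5.2 The Role of the Dimension

THEOREM 5.2. *Fix integers $\lambda\ge\mu\ge2$ and $d\ge1$, and let $1\le p\le\infty$. Consider $(\lambda,\mu)$-CohkC with degree cohesion and attributes in $\ell_p^d$. If $\beta>d$, the ratio $O(d^{2+1/p})$ is achievable in polynomial time. If $\beta\le d$, the best polynomial-time ratio is $\Theta(k^{1/\beta})$ unless P = NP.*

PROOF. Let $\beta>d$. We apply Lemma 5.1 with $d+1$ in place of $\beta$, using the standard partition by shifted grids. Put $s=4(d+1)r$ and $L=3(d+1)s$. For $i=0,\dots,d$, grid $i$ cuts each coordinate at the values $3si+L\mathbb Z$. A point is *good* for grid $i$ if each of its coordinates is more than $s$ away from these values.

Each coordinate rules out at most one grid, so every point is good for some grid. Assign it to its cell in the first such grid. Good points in different cells of one grid are more than $2s$ apart. Hence a ball of radius $s$ meets at most $d+1$ parts. The parts have diameter at most $Ld^{1/p}$, which gives the stated ratio.

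Let $\beta\le d$. Place $\{1,\dots,m\}^\beta$ in the first $\beta$ coordinates. An $\ell_p$ ball of radius $\beta$ in this set contains the $\ell_\infty$ unit ball with the same center. By Eq. (2), the width at $s=\beta$ is therefore at least $m-1$. Theorems 3.5 and 4.10 finish the proof. □

The *Assouad–Nagata dimension* of a metric space $\mathcal M$ is the least integer $d\ge0$ for which there is a constant $c$ with the following property. For every $s>0$, the space has a partition into parts of diameter at most $cs$ such that each ball of radius $s$ meets at most $d+1$ parts. The dimension is infinite if there is no such $d$. This is equivalent to the usual definition by covers [Lang and Schlichenmaier 2005; Filtser 2020].

THEOREM 5.3. *Assume P ≠ NP. Fix integers $\lambda\ge\mu\ge2$ and a metric space $\mathcal M$. Then $(\lambda,\mu)$-CohkC with degree cohesion and attributes in $\mathcal M$ admits a constant ratio in time $f(k)\,\mathrm{poly}(n)$, for some function $f$, if and only if $\beta$ exceeds the Assouad–Nagata dimension of $\mathcal M$.*

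PROOF. Suppose the dimension is less than $\beta$. Restricting a partition of $\mathcal M$ to $Z$ shows that the partition required by Lemma 5.1 exists with $D=4c\beta r$. We find the best one by trying all of the at most $k^k$ partitions of $Z$. The ratio is at most $(4c+8)\beta$.

Conversely, suppose that some algorithm achieves a constant ratio $\alpha$ in time $f(k)\,\mathrm{poly}(n)$. It is polynomial for every fixed $k$. By Theorem 3.5, $\mathrm{wid}_\beta(X,s)\le2\alpha s$ for every finite $X\subseteq\mathcal M$ and every $s>0$.

Fix $s$. We seek an equivalence relation on $\mathcal M$ in which related points are within distance $2\alpha s$, and among any $\beta+1$ points of a ball of radius $s$, two are related. Each instance of these requirements involves finitely many pairs of points. Any finite set of them can be satisfied, by taking a finite $X$ that contains the points and ball centers involved. By the compactness theorem of propositional logic, all of them can be satisfied together. Hence the dimension is at most $\beta-1$. □

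Table I collects our bounds.

**Table I.** Best Polynomial-Time Ratios for Fixed $\lambda\ge\mu\ge2$ and Fixed $d$, Assuming P ≠ NP

| Attribute space | Degree cohesion | Edge cohesion |
|---|---|---|
| General metric | $\Theta(k^{1/\beta})$ | $\Theta(k^{1/\beta})$ |
| $\ell_p^d$ with $d\ge\beta$ | $\Theta(k^{1/\beta})$ | $\Theta(k^{1/\beta})$ |
| $\ell_p^d$ with $d<\beta$ | $O(1)$ | $O(k^{1/\beta})$, tightness open |

## 6. CONCLUSION

We studied joint cluster analysis in which clusters must have a prescribed minimum degree or edge connectivity. For every fixed pair of cohesion levels $\lambda\ge\mu\ge2$, we determined the best approximation ratio in general metrics up to a constant factor. Requiring two links per member instead of one raises the ratio from polylogarithmic to linear in $k$. Relaxing the cohesion by an integer factor $\beta$ lowers it to $\Theta(k^{1/\beta})$. For the degree constraint in $\mathbb R^d$, it becomes constant once $\beta$ exceeds $d$.

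Several questions remain. We do not know the best ratio for edge cohesion in $\mathbb R^d$ when $\beta>d$, because Lemma 5.1 lets one label stand for several clusters. Our lower bounds hold for vertex connectivity, but our algorithms do not. We have not treated constraints on path length, and our results do not close the gap for plain connectedness. Finally, Lemma 4.4 is simple to implement, and it would be worthwhile to test it on real networks.

## REFERENCES

Assouad, P. 1982. Sur la distance de Nagata. *C. R. Acad. Sci. Paris Sér. I Math. 294*, 31–34.

Chatterjee, K., Rezvan, R., and Vakilian, A. 2026. A configuration-LP framework for connected k-median clustering. arXiv:2608.28081.

Drexler, L., Eube, J., Luo, K., Reineccius, D., Röglin, H., Schmidt, M., and Wargalla, J. 2024. Connected k-center and k-diameter clustering. *Algorithmica 86*. arXiv:2211.02176.

Eube, J., Luo, K., Reineccius, D., Röglin, H., and Schmidt, M. 2025. Connected k-median with disjoint and non-disjoint clusters. arXiv:2507.02774.

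Eube, J. and Röglin, H. 2026. New algorithms and hardness results for connected clustering. In *Proceedings of the European Symposium on Algorithms*. arXiv:2511.19085.

Fang, Y., Cheng, R., Luo, S., and Hu, J. 2016. Effective community search for large attributed graphs. *Proc. VLDB Endow. 9*, 12, 1233–1244.

Filtser, A. 2020. Scattering and sparse partitions, and their applications. arXiv:2001.04447.

Ge, R., Ester, M., Gao, B. J., Hu, Z., Bhattacharya, B., and Ben-Moshe, B. 2008. Joint cluster analysis of attribute data and relationship data: The connected k-center problem, algorithms and applications. *ACM Trans. Knowl. Discov. Data 2*, 2, Article 7.

Guruswami, V. and Lee, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica 38*, 3, 547–599. ECCC TR14-043.

Guth, L. 2017. Volumes of balls in Riemannian manifolds and Uryson width. *J. Topol. Anal. 9*, 2, 195–219.

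Hartuv, E. and Shamir, R. 2000. A clustering algorithm based on graph connectivity. *Inf. Proc. Lett. 76*, 175–181.

Hochbaum, D. and Shmoys, D. 1985. A best possible heuristic for the k-center problem. *Math. Oper. Res. 10*, 180–184.

Hurewicz, W. and Wallman, H. 1941. *Dimension Theory*. Princeton University Press, Princeton, NJ.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., and Sundaram, R. 2005. Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of the 37th ACM Symposium on Theory of Computing*. 386–395.

Lang, U. and Schlichenmaier, T. 2005. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not. 2005*, 58, 3625–3655.

Linial, N. and Saks, M. 1993. Low diameter graph decompositions. *Combinatorica 13*, 4, 441–454.

Mader, W. 1971. Minimale n-fach kantenzusammenhängende Graphen. *Math. Ann. 191*, 21–28.

Miller, G. L., Peng, R., Vladu, A., and Xu, S. C. 2015. Improved parallel algorithms for spanners and hopsets. In *Proceedings of the 27th ACM Symposium on Parallelism in Algorithms and Architectures*. 192–201.

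Miller, G. L., Peng, R., and Xu, S. C. 2013. Parallel graph decompositions using random shifts. In *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*. 196–203.

Papasoglu, P. 2020. Uryson width and volume. *Geom. Funct. Anal. 30*, 574–587.

Seidman, S. B. 1983. Network structure and minimum degree. *Social Networks 5*, 3, 269–287.

Stiebitz, M. 1996. Decomposing graphs under degree constraints. *J. Graph Theory 23*, 3, 321–324.

Thomassen, C. 1983. Graph decomposition with constraints on the connectivity and minimum degree. *J. Graph Theory 7*, 2, 165–167.

Zhang, F., Zhang, Y., Qin, L., Zhang, W., and Lin, X. 2017. When engagement meets similarity: Efficient (k,r)-core computation on social networks. *Proc. VLDB Endow. 10*, 10, 998–1009.
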